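# Testing long-range dependence in random fields with a uniform size: the exact effect of anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lavancier (2008, [9]) extended the V/S test of long memory to random fields. He observed that its size cannot be controlled uniformly over autoregressive fields, and that its power changes with the anisotropy. We determine what the best possible test can achieve on both counts. Our null hypothesis contains all spatial ARMA and Gaussian Markov fields of order $p_n$, with unrestricted coefficients, and may include a nonparametric factor. We construct a test, based on $n^d$ observations, whose size vanishes uniformly over this class. When $p_n=O(\log n)$, it detects every regularly varying spectral pole of fractional order, whatever its location and anisotropy. No test does so for larger $p_n$. For the isotropic, product-type and one-direction fractional models, we find the exact threshold $\kappa\log^2 n$: below this order our test is consistent, and above it every test is powerless. The constant $\kappa$ is explicit. It depends on the geometry of the singular set and not on the strength of the memory.

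## 1. Introduction

Long memory in a stationary random field $X=(X_k)_{k\in\mathbb Z^d}$ shows up as a singularity of its spectral density. When $d>1$, the singularity may sit at one point, or spread along one or several hyperplanes. Lavancier (2008, [9]) looked for a test that separates all these situations from short memory. He adapted the V/S statistic of Giraitis et al. (2003, [6]), and his simulations revealed two difficulties.

The first concerns the size. For the autoregressive field $(1-aL_1)(1-aL_2)X=\zeta$, no bandwidth gives the nominal size for all $a<1$. The second concerns the power, which is larger for product-type than for isotropic memory, and larger along an axis than along the diagonal. This is attributed in [9] to the shape of the statistic.

Our aim is to find out how much of this belongs to the testing problem itself. We ask for a size that is uniform in the autoregressive coefficients, and we let the order of the null model grow with the sample.

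**Definition 1.** A spectral density is *rational of order $p$* if it equals $P/Q$, where $P$ and $Q$ are nonzero, nonnegative, even trigonometric polynomials whose frequencies $j$ satisfy $|j_1|+\dots+|j_d|\le p$.

This covers spatial ARMA fields, Gaussian Markov fields of range $p$, and sums of $p$ independent nearest-neighbour Markov fields. The autoregression above has order 2.

We find the largest order from which long memory can be distinguished on $\{1,\dots,n\}^d$. In dimension 2 it is equivalent to
$$c\,\frac{\log^2 n}{4\pi^2},$$
with $c=2$ for isotropic memory, $c=6$ for product-type memory, and $c=3(1+|k|)$ for a singularity along $x_1+kx_2=0$. One test attains all these thresholds without knowing the alternative.

In dimension $d=1$, Müller (2005, [10]) analysed the size distortion of stationarity tests near a unit root. Pötscher (2002, [11]) showed that inference on the memory parameter is ill-posed over large classes. Dou and Müller (2021, [5]) proved that near-integrated ARMA models of large order approximate a wide class of persistent limit processes. The approximation of long memory by ARMA models is a classical theme: see [7, 8, 14], the recent study [13] of the complexity of forecasting, and [2] for spatial fields. To our knowledge, neither a test with this uniformity nor an exact threshold was available for random fields.

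We use several known ideas. Our statistic is a lower confidence bound for a complexity, in the spirit of Donoho [4] and Davies and Kovac [3]. It is computed with the iterated moving averages of Kolmogorov and Zurbenko [18]. The constant $\pi^2$ comes from the rational approximation of powers of one variable [1, 15]. The main difficulty specific to $d>1$ is that the data only give averages of $P/Q$, and such averages are no longer rational. Lemma 1 overcomes it.

Section 2 states the hypotheses. Section 3 defines the test, states the results, and proves its validity and general consistency. Section 4 establishes the exact thresholds. Section 5 returns to the examples of [9].

## 2. Test hypotheses

Integrals and volumes on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ refer to the uniform probability measure. We write $L=\log n$ and assume $n$ large. The letters $c,C$ denote positive constants independent of $n$.

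We observe on $A_n=\{1,\dots,n\}^d$ a real linear field
$$X_k=\mu+\sum_{j\in\mathbb Z^d}a_j\zeta_{k-j},\qquad 0<\sum a_j^2<\infty. \tag{2.1}$$
The $\zeta_j$ are i.i.d., centered, with variance 1. For a fixed $K\ge1$, they have a density bounded by $K$, and $\|\zeta_0\|_s\le Ks$ for all $s\ge2$. The spectral density is $f(x)=|\sum a_je^{\mathrm ij\cdot x}|^2$. Every nonconstant stationary Gaussian field with a spectral density is of this form.

Fix $\beta\in(0,\infty]$ and $H>0$. If $\beta<\infty$, let $\mathcal H$ be the set of even positive functions $h$ such that $\|\log h\|_\beta\le H$. This Hölder norm bounds the derivatives of order at most $k=\lceil\beta\rceil-1$, and the $(\beta-k)$-Hölder seminorm of those of order $k$. If $\beta=\infty$, let $\mathcal H=\{1\}$; all error terms of the form $s^\beta$ are then omitted. Put
$$\mathcal S_p=\{hP/Q:\ h\in\mathcal H,\ P/Q\text{ is integrable and rational of order }p\}.$$

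**H0($p$): Short memory hypothesis.** The field is given by (2.1) and $f\in\mathcal S_p$.

**H1: Long memory hypothesis.** The field is given by (2.1). For some $x_0\in\mathbb T^d$ and some non-integer $\delta>0$,
$$f(x_0+y\theta)\sim y^{-2\delta}\,\ell(1/y)\,b(\theta),\qquad y\downarrow0, \tag{2.2}$$
uniformly for $\theta$ in a nonempty open subset $\Theta=-\Theta$ of the unit sphere. Here $\ell$ is slowly varying, and $b$ is continuous and positive on $\Theta$.

Within **H1** we single out two families. Let $u(x)=\sum_i4\sin^2(x_i/2)$, and let $f_0$ be even, positive and real-analytic on $\mathbb T^d$.

**I (isotropic model).** $f=f_0\,u^{-\delta}$, with $0<\delta<d/2$ and $\delta\notin\mathbb Z$. We put $m=d$ and $w=1$.

**D (directional model).** For linearly independent $v_1,\dots,v_r\in\mathbb Z^d$ and $0<\delta_l<1/2$,
$$f(x)=f_0(x)\prod_{l=1}^r\big|2\sin(v_l\cdot x/2)\big|^{-2\delta_l}.$$
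We put $m=1$ and $w=\max_{\sigma\in\{-1,1\}^d}\sum_l|\sigma\cdot v_l|$.

In both cases $m$ is the codimension of the singular set. Model **D** contains product-type and one-direction long memory.

*Remark* 1. We allow $Q$ to vanish, so $\mathcal S_p$ contains some unbounded densities, such as $1/u$ when $d\ge3$. This cannot be avoided. Indeed, $P/Q$ is the $L^1$ limit of the short memory densities $(P+\eta^2)/(Q+\eta)$, which have the same order. This is why integer values of $\delta$ are excluded from **H1**. For $d\le2$, **H1** contains all linear fields with isotropic long memory in the sense of [9]. It also allows poles away from the origin.

## 3. The testing procedure

### 3.1. Test statistic

Let $N=\lceil L^2\rceil$. A *window* is given by a matrix $V\in GL_d(\mathbb Z)$, a point $\omega\in(2\pi/n)\mathbb Z^d$, and integers $q_1,\dots,q_d\ge4$ such that $N\sum_{i,j}q_i|V_{ij}|\le n/8$. In the coordinates $\xi=Vx$, it defines the box
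$$J=\{x\in\mathbb T^d:\ |\xi_i-\omega_i|\le2\pi/q_i\text{ for all }i\}.$$
We keep only the windows with $0\notin J$, and denote them by $J$. With $D_q(y)=q^{-1}\sum_{j=0}^{q-1}e^{\mathrm ijy}$, put
$$\Phi_J(x)=\prod_{i=1}^dD_{q_i}(\xi_i-\omega_i)^N=\sum_j\phi_je^{\mathrm ij\cdot x},\qquad Y_k=\sum_j\phi_jX_{k+j}.$$
We have $|\Phi_J|\le1$ everywhere and $|\Phi_J|\le2^{-N}$ outside $J$. Let $A'=\mathbb Z^d\cap(n/4,3n/4]^d$ and
$$\hat r_J(l)=\frac1{|A'|}\sum_{k\in A'}Y_{k+l}\overline{Y_k}\quad(|l|_\infty\le n/8),\qquad \hat v=n^{-d}\sum_{k\in A_n}X_k^2 .$$

A spectral density $g$ is *compatible* with the sample if $\int g<n\hat v$ and, for all $J$ and $l$,
$$\Big|\hat r_J(l)-\int e^{\mathrm il\cdot x}|\Phi_J|^2g\Big|<L^4\Big(\frac{|J|}{n^d}\Big)^{1/2}\sup_Jg+n^{-2d-1}\hat v, \tag{3.1}$$
where the supremum is essential. The test statistic is
$$\hat p_n=\min\{p:\ \text{some }g\in\mathcal S_p\text{ is compatible with the sample}\},$$
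with $\min\emptyset=\infty$. The sets $\{\hat p_n\le p\}$ are open, so $\hat p_n$ is measurable. **We reject H0($p$) when $\hat p_n>p$.**

### 3.2. Size and consistency of the test

**Theorem 1.** *The spectral density of any field (2.1) is compatible with the sample with probability at least $1-Cn^{-1/3}$, where $C$ depends only on $d$ and $K$. In particular,*
$$\sup_{p\ge0}\ \sup_{\mathbf{H0}(p)}\mathbb P(\hat p_n>p)\le Cn^{-1/3}.$$

Say that a Gaussian field with density $f$ is *imitated at order $p_n$* if there are positive $C^\infty$ densities $g_n\in\mathcal S_{p_n}$ with the following property. The total variation distance between the laws on $A_n$ of the Gaussian fields with densities $f$ and $g_n$, and the same mean, tends to 0. In that case, the power of any test exceeds its size on **H0**($p_n$) by at most $o(1)$.

**Theorem 2.**

*(i) If $p_n=O(\log n)$, then $\mathbb P(\hat p_n>p_n)\to1$ for every field satisfying* **H1**.

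*(ii) If $p_n/\log n$ is unbounded and $0<\delta<\min(1,d/2)$, some Gaussian field with $f(x)\sim|x|^{-2\delta}$ at 0 is imitated at order $p_n$ along a subsequence.*

**Theorem 3.** *Consider model* **I** *or* **D**, *and put*
$$\kappa=w\,\kappa_m,\qquad \kappa_m=\frac1{\pi^2}\int_0^1\min\Big\{\beta s,\ \frac{d-ms}2\Big\}\,ds .$$

*(i) If $\limsup p_n/\log^2n<\kappa$, then $\mathbb P(\hat p_n>p_n)\to1$.*

*(ii) If $\liminf p_n/\log^2n>\kappa$ and the field is Gaussian, it is imitated at order $p_n$.*

*Consequently, $\hat p_n/\log^2n\to\kappa$ in probability in the Gaussian case.*

*Remark* 2. For model **I**, $\kappa=\dfrac{d\beta}{2\pi^2(2\beta+d)}$. For model **D**,
$$\kappa=\frac{w\beta}{2\pi^2}\ \text{ if }\beta\le\frac{d-1}2,\qquad \kappa=\frac w{4\pi^2}\Big(2d-1-\frac{d^2}{2\beta+1}\Big)\ \text{ otherwise}.$$
For a purely rational null hypothesis ($\beta=\infty$), both formulas give $\kappa=w(2d-m)/(4\pi^2)$.

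*Remark* 3. One may reject only when both our test and the V/S test of level $\alpha$ reject. The size then still vanishes uniformly on **H0**($p_n$). It is also asymptotically at most $\alpha$ at each field of the null hypothesis of [9]. The consistency statements remain true for the alternatives that also satisfy the long memory hypothesis of [9].

*Proof of Theorem 1.* We use two known inequalities.

- By [12, Theorem 1.2], a sum $\sum c_j\zeta_j$ with $\sum c_j^2=1$ has a density bounded by $\sqrt2K$.
- By Whittle's inequality [17], a quadratic form $Z=\sum c_{ij}\zeta_i\zeta_j$ satisfies, for $s\ge2$,
$$\|Z-\mathbb EZ\|_s\le Cs\|\zeta_0\|_{2s}^2\|(c_{ij})\|_{HS}\le Cs^3\|(c_{ij})\|_{HS}, \tag{3.2}$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Both extend by truncation to the infinite sums below.

Let $v=\mathbb EX_0^2=\mu^2+\int f$. The density bound and Chebyshev's inequality give
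$$\mathbb P(X_0^2\le2v/n)\le C\min\Big\{\Big(\frac v{n\int f}\Big)^{1/2},\ \frac{\int f}v\Big\}\le Cn^{-1/3}.$$
By Markov's inequality, with probability at least $1-Cn^{-1/3}$, at least half of the sites satisfy $X_k^2>2v/n$. On this event $v<n\hat v$, and in particular $\int f<n\hat v$.

Let $\hat r^0_J(l)$ be computed from $X-\mu$. We have $|\Phi_J(0)|\le2^{-N}$ and, by Parseval's identity, $\sum_{k\in A'}|Y_{k+l}|^2\le n^d\hat v$. On the previous event, therefore, $|\hat r_J(l)-\hat r_J^0(l)|\le C2^{-N}n\hat v$.

The variable $\hat r_J^0(l)$ is a quadratic form in $\zeta$ with mean $\int e^{\mathrm il\cdot x}|\Phi_J|^2f$. Its matrix is $|A'|^{-1}G_0^*G_l$, where $G_l$ maps $\zeta$ to the centered vector $(Y_{k+l})_{k\in A'}$. The covariance matrix $\Gamma=G_lG_l^*$ does not depend on $l$, so $\|G_0^*G_l\|_{HS}=\|\Gamma\|_{HS}$. Split the spectral density $|\Phi_J|^2f$ between $J$ and its complement. Bounding the first part by Parseval's identity and the second by its trace, we get
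$$|A'|^{-1}\|\Gamma\|_{HS}\le C(|J|/n^d)^{1/2}\sup_Jf+4^{-N}v .$$
There are at most $n^{c_d}$ pairs $(J,l)$. Apply (3.2) with $s=(c_d+1)L$ to the real and imaginary parts. With probability at least $1-C/n$, all the deviations are at most $CL^3$ times the last bound. This implies (3.1) for $g=f$. $\square$

The consistency results rely on the next lemma, which turns compatibility into a pointwise estimate.

Fix $\varepsilon>0$ and $V\in GL_d(\mathbb Z)$. Choose $\chi\in C_c^\infty(-1,1)$ with integral 1 and with vanishing moments of orders $1,\dots,M_\varepsilon$. Here $M_\varepsilon\ge d/\varepsilon$, and $M_\varepsilon\ge\beta$ if $\beta$ is finite. Let $W$ be a box in the coordinates $\xi=Vx$, with sides $b_i\in[n^{-1+3\varepsilon},1]$. Put $s_i=b_in^{-\varepsilon}$ and
$$\mathcal M_Wh(\xi)=\int_{\mathbb R^d}h(\xi_1+s_1y_1,\dots,\xi_d+s_dy_d)\prod_i\chi(y_i)\,dy .$$
Call $f_1$ *regular on $W$* if $f_1\ge c$ and each derivative of positive order of $\log f_1$, in the variables $\xi_i/b_i$, is bounded independently of $n$ and $W$.

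**Lemma 1.** *Assume that $0\notin W$ and that $|f/f_1-1|\le\eta_n\to0$ on $W$, where $f_1$ is regular on $W$. Let $f$ and $g=hP/Q\in\mathcal S_p$, with $p\le L^3$, be compatible with a sample such that $\hat v\le n$. Then, outside a subset of $W$ of volume at most $CL^{-6}|W|$, we have $PQ>0$ and*
$$\Big|\frac{fQ}P-\mathcal M_Wh\Big|\le C\eta_n+n^{d\varepsilon}\,(n^d|W|)^{-1/2}.$$

*Proof.* Write $R=P/Q=\tilde P(z)/\tilde Q(z)$, where $z_i=e^{\mathrm i\xi_i}$ and $\tilde P,\tilde Q$ are polynomials of degree at most $D=CL^3$. Put $\Lambda=L^{3d+12}$.

Let $S$ be one of the $O(D^d)$ partial derivatives of $\tilde P$ or $\tilde Q$, order zero included, and fix all variables except $z_i$. Either $S$ vanishes identically, or $|\partial S/\partial z_i|$ is at most $D|S|$ divided by the distance from $z_i$ to the roots. Hence $b_i|\partial S/\partial z_i|\le\Lambda|S|$, except for $\xi_i$ in a set of length $CD^2b_i/\Lambda$.

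Remove from $W$ all these exceptional sets, the zeros of $PQ$, and a boundary layer of widths $b_i/\Lambda$. The removed volume is at most $CD^{d+2}\Lambda^{-1}|W|\le CL^{-6}|W|$. At a remaining point $x$, induction gives $b^\gamma|\partial^\gamma\tilde P|\le\Lambda^{|\gamma|}|\tilde P|$ for every multi-index $\gamma$, and likewise for $\tilde Q$. By Taylor's formula, $R$ is holomorphic and
$$|R/R(x)-1|\le1/2\quad\text{on the complex polydisc with centre }Vx\text{ and radii }cb_i/\Lambda. \tag{3.3}$$

Take the window with matrix $V$, with $q_i=\lceil(L^2s_i)^{-1}\rceil$, and with $\omega$ nearest to $Vx$. It is admissible, since $Nq_i\le C/s_i\le Cn^{1-2\varepsilon}$. Its box $J$ lies in $W$ and in the polydisc, and $|J|\le CL^{2d}\prod s_i$. Put
$$\varphi=\frac{R(x)}{R\,|\Phi_J|^2}\prod_i\chi\Big(\frac{\xi_i-(Vx)_i}{s_i}\Big).$$
Since $|D_q(y)|\ge1-q^2y^2/8$, we have $|\Phi_J|^2\ge1/2$ on the support of $\varphi$. By Bernstein's inequality for $|\Phi_J|^2$ and by (3.3), each derivative of $\varphi$ in the variables $\xi_i/s_i$ is bounded. Integration by parts then shows that its Fourier coefficients satisfy $\sum_l|\hat\varphi(l)|\le C$, and that the sum over $|l|_\infty>n/8$ is $O(n^{-2d-2})$.

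Expand $\varphi$ in its Fourier series. Use (3.1) for both $f$ and $g$ when $|l|_\infty\le n/8$, and $\int(f+g)\le2n^2$ otherwise. This gives
$$\Big|\int\varphi|\Phi_J|^2(g-f)\Big|\le CL^4(|J|/n^d)^{1/2}\big(f(x)+R(x)\big)+Cn^{-2d}.$$
The last term is absorbed by the first, because $f(x)\ge c$. Put $\lambda=f(x)/R(x)$ and divide by $R(x)\prod s_i$:
$$|\mathcal M_W(h-f/R)(x)|\le\tau(1+\lambda),\qquad \tau=CL^{d+4}\Big(n^d\prod s_i\Big)^{-1/2}\to0 .$$
By (3.3), the regularity of $f_1$ and the vanishing moments of $\chi$,
$$\mathcal M_W(f/R)(x)=\lambda\big(1+O(\eta_n+n^{-d})\big).$$
Since $\mathcal M_Wh$ is bounded, so is $\lambda$, and the lemma follows. $\square$

Let $\Omega_n$ be the event that $f$ is compatible and $\hat v\le n$. For a fixed field, $\mathbb P(\Omega_n)\to1$.

*Proof of Theorem 2(i).* We show that $\hat p_n>p_n$ on $\Omega_n$ for large $n$. Suppose not. Along a subsequence, some $h_nP_n/Q_n$ of order $O(L)$ is then compatible with a sample in $\Omega_n$.

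Take a closed cap $\Theta_0\subset\Theta$ and consider the points $x(y,\theta)$ with coordinates
$$x_{0,i}+2\arctan(y\theta_i/2),\qquad\theta\in\Theta_0,\quad n^{-1/2}\le|y|\le n^{-1/4}.$$
Cover them, with bounded overlap, by cubes of side comparable to $|x-x_0|/L$. By (2.2), $f$ is constant on each cube up to a uniform factor $1+o(1)$. Lemma 1 with $\varepsilon=1/10$ gives $fQ_n/P_n=h_n(x_0)+o(1)$, outside a set of measure $O(L^{-5})$ for $d\theta\,dy/|y|$. Choose $\theta_n$ for which the exceptional set has measure $O(L^{-5})$ for $dy/|y|$.

Each $e^{\mathrm ix_i}$ is a Möbius function of $y$. So $R_n(y)=(P_n/Q_n)(x(y,\theta_n))$ is a rational function with $O(L)$ zeros and poles. Let $\nu_n$ count, with multiplicity, the values $\log|a|$ at its nonzero zeros and poles $a$. By the Hardy–Littlewood maximal inequality, some $t_n$ in the middle third of $[-L/2,-L/4]$ satisfies
$$\nu_n([t_n-s,t_n+s])\le Cs\qquad\text{for all }s>0. \tag{3.4}$$
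Put $F_n(z)=e^{2\delta t_n}R_n(e^{t_n}z)/\ell(e^{-t_n})$. Along a subsequence, $F_n(z)\to c_\pm|z|^{-2\delta}$ for almost every real $z$ of sign $\pm$, where $c_\pm>0$.

Write $F_n=c_nz^{k_n}E_n/E_n'$. Here $E_n$ and $E'_n$ are the products, over the nonzero zeros and poles $a$ of $F_n$ respectively, of the factors $1-z/a$ if $|a|>1$, and $1-a/z$ if $|a|<1$. By (3.4), $\big|\log|a|\big|\ge c$ and $\sum e^{-|\log|a||}\le C$. So $E_n$ and $E_n'$ are locally bounded on $\mathbb C\setminus\{0\}$, and bounded away from 0 at $z=1$. By Montel's theorem, we may assume that they converge to nonzero holomorphic functions.

Then $c_nz^{k_n}$ has a finite nonzero limit for almost every $z>0$. Hence $k_n$ is eventually constant and $c_n$ converges. We obtain a meromorphic function on $\mathbb C\setminus\{0\}$ that equals $c_\pm|z|^{-2\delta}$ on the two half-axes. It is single-valued, so $2\delta$ is an integer. It is positive on the negative axis, so $2\delta$ is even. This contradicts **H1**. $\square$

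For the negative results, let $\Sigma(f)$ be the covariance matrix associated with $f$ on a given finite set of sites, and put
$$\Delta(f,g)=\|\Sigma(f)^{-1/2}\Sigma(g)\Sigma(f)^{-1/2}-I\|_{HS}.$$
If $\Delta\le1/2$, the Kullback–Leibler divergence between the two Gaussian laws is at most $\Delta^2/2$. By Pinsker's inequality, their total variation distance is then at most $\Delta$. We also use the formula
$$u^{-\delta}=\frac{\sin\pi\delta}\pi\int_0^\infty\frac{a^{-\delta}\,da}{u+a},\qquad0<\delta<1. \tag{3.5}$$

*Proof of Theorem 2(ii).* Take a subsequence along which $p_n/L\to\infty$. Choose $\delta'$ with $\delta<\delta'<\min(1,d/2)$, and put $I_n=\lceil2dL/(\delta'-\delta)\rceil$. Choose nondecreasing integers $k_i\to\infty$ that grow so slowly that $I_nk_{I_n}\le p_n$ for large $n$ in the subsequence.

Restrict the measure in (3.5) to $(0,1]$. Cut each interval $(e^{-i},e^{1-i}]$ into $k_i$ pieces of equal logarithmic length, and move the mass of each piece to its right end. Call the resulting measure $\nu$, and let $f(x)=\int(u(x)+a)^{-1}d\nu(a)$. Since $k_i\to\infty$, we have $f(x)\sim|x|^{-2\delta}$ at 0. Moreover $f\ge c$.

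Let $g_n$ keep only the atoms with $i\le I_n$. It is positive, smooth and rational of order $p_n$. From $u+a\ge u^{\delta'}a^{1-\delta'}$ we get $\int(f-g_n)\le Ce^{-(\delta'-\delta)I_n}\le Cn^{-2d}$. As $f\ge g_n$, it follows that $\Delta(f,g_n)\le C\operatorname{tr}\Sigma(f-g_n)\le Cn^{-d}$. $\square$

## 4. Power under the fractional alternatives

This section proves Theorem 3. Its last assertion follows from (i), (ii) and Theorem 1. Define $\psi$ by
$$e^{-\psi(t)}=\max\{s^\beta,\ (n^ds^m)^{-1/2}\},\qquad s=e^{-t}.$$
The function $\psi$ is concave and Lipschitz, and $\int_0^L\psi=\pi^2\kappa_mL^2$.

The quantity $e^{-\psi}$ is the relative error that goes unnoticed at distance $s$ from the singular set. An error $s^\beta$ can be absorbed by $h$. An error $(n^ds^m)^{-1/2}$ is hidden by the noise, since about $n^ds^m$ Fourier frequencies lie at that distance.

### 4.1. Rational approximation with a variable precision

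Let $\rho$ be a $C$-Lipschitz function on a compact interval $I$, with $1\le\rho\le CL$. Starting from the left end of $I$, cut $M=\lfloor\int_I\rho\rfloor$ consecutive cells, each of $\rho$-mass one. Choose any $t_j$ in the middle third of the $j$-th cell. Put $x_j=e^{-t_j}$ and
$$B(z)=\prod_{j=1}^M\frac{z-x_j}{z+x_j},\qquad B_j=\prod_{i\ne j}\frac{|x_j-x_i|}{x_j+x_i}.$$

**Lemma 2.** *We have $B_j\ge L^{-C}e^{-\pi^2\rho(t_j)/2}$. If $t\in I$ is at distance at least $\log L$ from the ends of $I$, then $|B(e^{-t})|\le L^Ce^{-\pi^2\rho(t)/2}$.*

*Proof.* Let $U(s)=\log\coth(|s|/2)=2\sum_{k\text{ odd}}e^{-k|s|}/k$. Then $\int_{\mathbb R}U=\pi^2/2$ and $-\log|B(e^{-t})|=\sum_jU(t-t_j)$.

The truncation $U_0=\min\{U,U(L^{-2})\}$ has total variation $O(\log L)$, and $\int(U-U_0)=O(L^{-2}\log L)$. Comparing cell by cell, we get for $t\in I$
$$\sum_jU_0(t-t_j)=\int_IU(t-s)\rho(s)\,ds+O(\log L)=\rho(t)\int_IU(t-s)\,ds+O(\log L).$$
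The last integral is at most $\pi^2/2$. It equals $\pi^2/2-O(1/L)$ at distance $\log L$ from the ends. Finally, $U\ge U_0$, with equality at $t_i-t_j$ for $i\ne j$, because the nodes are $c/L$-separated. $\square$

A *Stieltjes function* is here a function $G(u)=\int_{[0,\infty)}(u+a)^{-1}d\nu(a)$, finite for $u>0$, where $\nu$ is a positive measure with infinite support. Below, $C_*$ denotes a constant that does not depend on $\varepsilon\in(0,1)$.

**Lemma 3.** *For every Stieltjes function $G$, there is $R(u)=\sum_{j\le M}c_j/(u+a_j)$, with $c_j\ge0$, $a_j>0$ and $M\le(\kappa_m+C_*\varepsilon)L^2$, such that $E=1-R/G$ satisfies $0\le E<1$ and*
$$|u^kE^{(k)}(u)|\le C_k\,n^{-\varepsilon}e^{-\psi(t)}\qquad\text{for }k\ge0,\quad\sqrt u=e^{-t}\in[(nL^3)^{-1},L].$$
*The constants do not depend on $G$.*

*Proof.* Take the nodes associated with $\rho=(\psi+2\varepsilon L)/\pi^2$ on $[-3\log L,\ L+5\log L]$. We first recall the classical bound $E\le4B^2$ (see [1, Theorem 2.1]), with a short proof.

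Let $\mathcal V$ be the span of the functions $1/(a+x_j^2)$. Choose a basis $(\varphi_j)$ of $\mathcal V$ that is orthonormal for $d\nu$ and orthogonal for $a\,d\nu$. Put $a_j=\int a\varphi_j^2d\nu$ and $c_j=(\int\varphi_jd\nu)^2$. Then $R>0$ and
$$G(u)-R(u)=\min_{\varphi\in\mathcal V}\int\frac{(1-(u+a)\varphi(a))^2}{u+a}\,d\nu(a).$$
Since $B(-z)=1/B(z)$, the relation $2T(-z^2)=B(z)+1/B(z)$ defines a rational function $T$. It has simple poles at the points $-x_j^2$, and $|T|\le1$ on $[0,\infty)$. For $u\neq x_j^2$, we may therefore choose $\varphi\in\mathcal V$ with $1-(u+a)\varphi(a)=T(a)/T(-u)$. This gives $0\le E(u)\le4B(\sqrt u)^2$. By Lemma 2,
$$E(e^{-2t})\le L^Cn^{-2\varepsilon}e^{-\psi(t)},\qquad -2\log L\le t\le L+4\log L. \tag{4.1}$$

If $|\arg u|\le\pi/4$, then $|R(u)|\le G(\operatorname{Re}u)\le2\operatorname{Re}G(u)$. So $E(e^{-2t})$ is holomorphic and bounded by 3 for $|\operatorname{Im}t|\le\pi/8$. Apply the two-constants theorem in the two half-discs of radius $\pi/8$ centered at a real $t$. At points within $1/L$ of $t$, the diameter has harmonic measure at least $1-C/L$. The right side of (4.1) is at least $n^{-C}$, so (4.1) persists at these points up to a constant factor. Cauchy's estimates cost a further factor $C_kL^k$, and the lemma follows. $\square$

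**Lemma 4.** *Let $\delta\in\mathbb R\setminus\mathbb Z$, and let $P,Q$ be real polynomials in one variable. Suppose that*
$$Q(u)\ne0\quad\text{and}\quad|u^\delta P(u)/Q(u)-1|\le n^\varepsilon e^{-\psi(t)},\qquad u=e^{-2t},$$
*for all $t\in[\varepsilon L,(1-\varepsilon)L]$ outside a set of length $L^{-2}$. Then $\deg P+\deg Q\ge(2\kappa_m-C_*\varepsilon)L^2$.*

*Proof.* Take $\rho=2(\psi-2\varepsilon L)/\pi^2$ on the subinterval of $[\varepsilon L,(1-\varepsilon)L]$ where $\psi\ge3\varepsilon L$. Then $M\ge(2\kappa_m-C_*\varepsilon)L^2$. Each middle third has length at least $c/L$, so the nodes can be chosen outside the exceptional set. Let $u_j=x_j^2$, and let $e_j=|u_j^\delta P(u_j)/Q(u_j)-1|$. By Lemma 2,
$$\sum_je_j/B_j\le L^Cn^{-\varepsilon}\to0. \tag{4.2}$$

Exchanging $P$ and $Q$ changes the sign of $\delta$ and at most doubles the $e_j$. So we may assume $\deg Q\le\deg P$. After multiplying $P$ or $Q$ by a fixed power of $u$, we may also assume $0<\delta<1$. If the original degrees add up to less than $M-C$, with $C$ large enough, then $PQ$ and $Q^2$ now have degree at most $M-2$. We show that this contradicts (4.2).

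Let $Z(u)=\prod_j(u-u_j)$. The divided difference $\mathcal D\varphi=\sum_j\varphi(u_j)/Z'(u_j)$ vanishes on polynomials of degree at most $M-2$. It maps $1/(u+a)$ to $(-1)^{M-1}/\prod_j(u_j+a)$. Since $(Q(u)^2-Q(-a)^2)/(u+a)$ is a polynomial in $u$, (3.5) yields
$$|\mathcal D(Q^2u^{-\delta}-PQ)|=\frac{\sin\pi\delta}\pi\,\mathcal I,\qquad\mathcal I=\int_0^\infty\frac{Q(-a)^2a^{-\delta}}{\prod_j(u_j+a)}\,da>0. \tag{4.3}$$

The function $F(z)=z^{1/2-\delta}Q(z^2)/\prod_j(z+x_j)$ belongs to the Hardy space $H^2$ of the right half-plane, and $\int_{\mathbb R}|F(\mathrm iy)|^2dy=\mathcal I$. Cauchy's formula and the Cauchy–Schwarz inequality give $F(x)^2\le\mathcal I/(4\pi x)$ for $x>0$. Therefore
$$\frac{Q(u_j)^2u_j^{-\delta}}{|Z'(u_j)|}=\frac{4x_jF(x_j)^2}{B_j}\le\frac{\mathcal I}{\pi B_j}.$$
With (4.3), this gives $\sum_je_j/B_j\ge\sin\pi\delta$, which contradicts (4.2). $\square$

### 4.2. Isotropic long memory

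We prove Theorem 3(i) for model **I**. Here and in Section 4.3, we work on $\Omega_n$ and take a compatible $hP/Q\in\mathcal S_p$ with $p\le L^3$. Fix a small $\varepsilon$ and put $\varepsilon'=(d+4)\varepsilon$. It suffices to prove that $p\ge(\kappa-C_*\varepsilon')L^2$.

Write $u(x)=e^{-2t}$. Cover the region $\varepsilon'L\le t\le(1-\varepsilon')L$ by $O(L)$ cubes $W$, whose sides $b$ are comparable to their distance from 0. The density $f$ is regular on each cube, and $|\mathcal M_Wh-h|\le Cb^\beta$. By Lemma 1,
$$|fQ/P-h|\le Cn^{d\varepsilon}e^{-\psi(t)}$$
outside a set of measure $O(L^{-5})$ for $|x|^{-d}dx$. Enlarge this set so that it is invariant under the $2^d$ changes of sign of the coordinates.

Taylor's formula in the variables $\sin x_i$ gives a real trigonometric polynomial $\Pi$, of bounded degree, such that $\Pi=(f_0/h)(1+O(|x|^\beta+n^{-d}))$ in our region. Outside the exceptional set we thus have $P>0$ and
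$$|u^{-\delta}\,\Pi Q-P|\le n^{\varepsilon'}e^{-\psi(t)}P. \tag{4.4}$$
Sum (4.4) over the changes of sign. The same inequality then holds for the symmetrized versions of $\Pi Q$ and $P$. Symmetrization turns $e^{\mathrm ij\cdot x}$ into a multiple of $\prod_i\cos(j_ix_i)$. So these versions are polynomials in the $\cos x_i$, of total degree at most $p+C$.

Put $2\sin(x_i/2)=e^{-t}\theta_i$, with $\theta$ on the unit sphere. The measure $dt\,d\theta$ is comparable to $|x|^{-d}dx$. For some $\theta$, the exceptional values of $t$ therefore have length $O(L^{-5})$. On this curve $\cos x_i=1-u\theta_i^2/2$, so both polynomials have degree at most $p+C$ in $u$. Lemma 4 gives $2(p+C)\ge(2\kappa_d-C_*\varepsilon')L^2$. $\square$

### 4.3. Product-type and one-direction long memory

We prove Theorem 3(i) for model **D**. Call the sets $\{v_l\cdot x\in2\pi\mathbb Z\}$ *ridges*. Let $\sigma$ attain the maximum that defines $w$. Consider the closed lines $y\mapsto x'+y\sigma$, with $x'\in\{0\}\times\mathbb T^{d-1}$.

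Two ridges meet in codimension 2. So, for $x'$ in a suitable small open set $\mathcal U$, the line meets the ridges at exactly $w$ points $y_1(x'),\dots,y_w(x')$. Each of these points lies on a single ridge, and they are separated uniformly in $x'\in\mathcal U$.

Consider the $i$-th crossing, say with the $l$-th ridge. Choose $V\in GL_d(\mathbb Z)$ whose first row is the primitive vector parallel to $v_l$. Locally, the ridge is $\{\xi_1=\xi_1^0\}$. Apply Lemma 1 to the $O(L)$ boxes
$$W=\{b\le\pm(\xi_1-\xi_1^0)\le2b\}\times W',$$
where $b\in[n^{-1+3\varepsilon},n^{-\varepsilon}]$ is dyadic and $W'$ is a fixed small cube around the crossing. The density $f$ is regular on these boxes.

Let $\bar h$ be obtained from $h$ by the smoothing $\mathcal M_W$ in the variables $\xi_2,\dots,\xi_d$ only. This function does not depend on $b$. It satisfies $\|\bar h\|_\beta\le C$, $\bar h\ge c$ and $|\mathcal M_Wh-\bar h|\le Cb^\beta$.

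On our lines, $|\xi_1-\xi_1^0|$ is proportional to $|y-y_i(x')|$. After shrinking $\mathcal U$ if necessary, Fubini's theorem provides one $x'\in\mathcal U$ that is good for all $w$ crossings, in the following sense. Move the origin of $y$ to $y_i(x')$, and put $u=4\sin^2(y/2)=e^{-2t}$. Then $PQ>0$ and
$$|fQ/P-\bar h|\le Cn^{d\varepsilon}e^{-\psi(t)}\quad\text{at both }y\text{ and }-y, \tag{4.5}$$
for all $t\in[\varepsilon'L,(1-\varepsilon')L]$ outside a set of length $O(L^{-5})$.

On this line, $P$ and $Q$ are nonnegative trigonometric polynomials of degree at most $p$. By the Fejér–Riesz theorem, each is a constant times a product of at most $p$ factors $|e^{\mathrm iy}-z|^2$. Take disjoint discs of fixed radius around the $w$ crossings. Let $P_i$ and $Q_i$ collect the factors whose $z$ lies in the $i$-th disc. Then
$$\sum_{i=1}^w(\deg P_i+\deg Q_i)\le2p. \tag{4.6}$$

Near the $i$-th crossing, write $fQ/P=u^{-\delta_l}(Q_i/P_i)\,F_i$. In a fixed neighbourhood of $y=0$, each derivative of positive order of $\log F_i$ is $O(L^3)$. Expand $F_i$ and $1/\bar h$ in powers of $\sin y$. This gives a real trigonometric polynomial $\Pi$, of bounded degree, such that $\Pi=(F_i/\bar h)(1+O(|y|^\beta+n^{-d}))$ for $|y|\le n^{-\varepsilon}$. So (4.5) implies
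$$|u^{-\delta_l}\,\Pi Q_i-P_i|\le n^{\varepsilon'}e^{-\psi(t)}P_i .$$
Add the inequalities at $y$ and $-y$. The even parts of $\Pi Q_i$ and $P_i$ are polynomials in $u$, so Lemma 4 gives $\deg P_i+\deg Q_i+C\ge(2\kappa_1-C_*\varepsilon')L^2$. We conclude by (4.6). $\square$

### 4.4. Optimality

It remains to prove Theorem 3(ii). We first treat a single singular factor. In the next lemma, $u$ is defined on $\mathbb T^m$, and $\Delta$ refers to a cube of side $C_0n$ in $\mathbb Z^m$, where $C_0$ is a fixed integer.

**Lemma 5.** *Let $m\in\{1,d\}$ and $F=u^{-\delta}$, with $0<\delta<m/2$ and $\delta\notin\mathbb Z$. There are spectral densities $\tilde F$ and $g=hP/Q$ on $\mathbb T^m$ such that*
$$\Delta(F,\tilde F)^2+\Delta(\tilde F,g)^2=o(n^{m-d}).$$
*Here $P$ and $Q$ are positive, $P/Q$ has order at most $(\kappa_m+C_*\varepsilon)L^2$, and $h$ is even and smooth. Moreover $\|\log h\|_\beta\to0$ if $\beta<\infty$, and $h=1$ if $\beta=\infty$.*

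*Proof.* *Step 1: the lowest frequencies.* We construct $\tilde F$ in the form $u^{-k}G(s^2)$, where $G$ is a Stieltjes function and $s=\sqrt{u+a_*}$. If $m=d$, take $\tilde F=F$, $a_*=0$ and $k=\lfloor\delta\rfloor$.

If $m=1<d$, write (3.5) as
$$F=c_\delta\int_0^\infty\frac z{u+z^2}\,z^{-2\delta}dz.$$
Define $\tilde F$ by replacing the integral over $[0,1/n]$ by its Gauss quadrature for the weight $z^{-2\delta}$, with $M_0=\lceil(d+2)L\rceil$ nodes. The $j$-th Fourier coefficient of $z/(u+z^2)$ is
$$(4+z^2)^{-1/2}\exp\big(-2|j|\operatorname{arsinh}(z/2)\big).$$
For $|j|\le C_0n$, this function is holomorphic and bounded on $|z|\le4/n$. The quadrature has positive weights and is exact in degree less than $2M_0$, so its error is at most $C4^{-2M_0}\le Cn^{-2d-4}$. As $F\ge c$, we get $\Delta(F,\tilde F)\le Cn^{-2d-3}$.

The extreme zeros of a Jacobi polynomial of degree $M_0$ lie at a distance of order $M_0^{-2}$ from the ends of its interval [16, Theorem 8.1.2]. All the nodes thus exceed $c/(nL^2)$. So $\tilde F$ has the required form, with $k=0$ and $a_*=(nL^3)^{-2}$.

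The quadrature part of $\tilde F$ has integral $O(n^{2\delta-1})$, and the rest is at most $F$. In both cases, therefore,
$$\int(|x|+1/n)^{2\delta-m}\tilde F\le CL. \tag{4.7}$$

*Step 2: the density $g$.* Take $R$ and $E$ from Lemma 3, and put $g=h\,u^{-k}R(s^2)$. If $\beta=\infty$, let $h=1$. Otherwise let $s_*=n^{-d/(2\beta+m)}$, which is the point where the two terms defining $e^{-\psi}$ are equal. Choose a smooth function $\vartheta$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, and put
$$h=(1-E(s^2))^{-\vartheta(s/s_*)}.$$

Where $h\ne1$, we have $s\ge\max\{s_*,(nL^3)^{-1}\}$. Since $|\partial^\gamma s|\le Cs^{1-|\gamma|}$, Lemma 3 gives $|\partial^\gamma\log h|\le Cn^{-\varepsilon}s^{\beta-|\gamma|}$ for $|\gamma|\le\lceil\beta\rceil$. Hence $\|\log h\|_\beta\le Cn^{-\varepsilon}$. To bound the Hölder seminorm, use the mean value theorem for two points at distance less than $cs$, and the size bound otherwise.

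For every $\beta$, the remaining error $E_1=1-g/\tilde F$ satisfies $0\le E_1\le1$ and
$$E_1\le Cn^{-\varepsilon}(n^ds^m)^{-1/2}\qquad\text{when }s\ge(nL^3)^{-1}. \tag{4.8}$$

*Step 3: the distance.* Let $S$ be a trigonometric polynomial with frequencies in the cube. Then $S=S*\mathcal K$, where $\mathcal K$ is a smooth frequency cutoff satisfying $|\mathcal K(y)|\le C_An^m(1+n|y|)^{-A}$ for all $A$. By the Cauchy–Schwarz inequality and Step 1,
$$|S(x)|^2\le\int|S|^2F\int\frac{|\mathcal K(x-y)|^2}{F(y)}\,dy\le Cn^m(|x|+1/n)^{2\delta}\int|S|^2\tilde F .$$
An orthonormal basis $(S_j)$ of these polynomials in $L^2(\tilde F)$ thus satisfies $\sum_j|S_j(x)|^2\le Cn^m(|x|+1/n)^{2\delta}$.

Now $\Delta(\tilde F,g)$ is the Hilbert–Schmidt norm of the compression, to this space, of multiplication by $E_1$. Therefore
$$\Delta(\tilde F,g)^2\le\sum_j\int E_1^2|S_j|^2\tilde F\le Cn^m\int E_1^2\,(|x|+1/n)^{2\delta}\tilde F .$$
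On $\{s\ge(nL^3)^{-1}\}$ we have $s\ge cL^{-3}(|x|+1/n)$. By (4.7) and (4.8), this region contributes at most $Cn^{m-d-2\varepsilon}L^{3m+1}$. Its complement is empty unless $m=d$, in which case it contributes at most $CL^{-3(d-2\delta)}\to0$.

Finally, if $k>0$, replace $u^{-k}$ in $g$ by $(u+\eta)^{-k}$. The covariances converge as $\eta\downarrow0$, so the estimate survives for $\eta=\eta(n)$ small enough. $\square$

*Proof of Theorem 3(ii).* We first imitate $f/f_0$ on the larger cube $[-n,2n]^d$. For model **I**, this is Lemma 5.

For model **D**, complete $v_1,\dots,v_r$ to linearly independent integer vectors $v_1,\dots,v_d$. Then $f/f_0=\prod_{l\le d}F_l(v_l\cdot x)$, with $F_l=1$ for $l>r$. A density of this form has covariance $\prod_l\hat F_l(k_l)$ at the lag $\sum_lk_lv_l$, and covariance zero off the lattice generated by the $v_l$. The Gaussian field thus splits into independent fields on the finitely many cosets of this lattice.

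On each coset, the sites of $[-n,2n]^d$ lie in a cube of side $C_0n$ in the coordinates $(k_l)$. The covariance matrix on that cube is $\bigotimes_l\Sigma(F_l)$. For $l=1,\dots,r$ in turn, replace $F_l$ by $\tilde F_l$ and then by $g_l$, as given by Lemma 5 with $m=1$. At each replacement, the value of $\Delta^2$ for the tensor product is $(C_0n)^{d-1}$ times its one-dimensional value, so it tends to 0. Hence $g=\prod_{l\le r}g_l(v_l\cdot x)$ imitates $f/f_0$.

The nonparametric factor of $g$ belongs to $\mathcal H$ for large $n$. The frequencies of its numerator and denominator are of the form $\sum_lk_lv_l$, with $|k_l|\le M=(\kappa_1+C_*\varepsilon)L^2$. Their $\ell^1$ norm is $\max_\sigma\sum_lk_l\,\sigma\cdot v_l\le wM$.

It remains to restore $f_0$, in either model. The function $\sqrt{f_0}$ is analytic. So there is a positive even trigonometric polynomial $S_n$, of degree $O(L)$, with $|S_n^2/f_0-1|\le n^{-d}$. Filtering by $S_n$ maps fields on $[-n,2n]^d$ to fields on $A_n$, and cannot increase the total variation distance. On $A_n$ we also have $\Delta(f,S_n^2f/f_0)^2\le n^d\cdot n^{-2d}$. Thus $S_n^2g$ imitates $f$, and its order is at most $(\kappa+C_*\varepsilon)L^2$. Since $\varepsilon$ is arbitrary, the theorem is proved. $\square$

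## 5. The effect of anisotropy in dimension $d=2$

For a purely rational null hypothesis, Theorem 3 gives the following thresholds for the three kinds of singularity simulated in [9].

| Long memory | Behavior of $f$ at 0 | Threshold, in units of $\log^2n/(4\pi^2)$ |
|---|---|---|
| Isotropic | $(x_1^2+x_2^2)^{-\delta}$ | $2$ |
| One direction, $k\in\mathbb Z$ | $\lvert x_1+kx_2\rvert^{-2\delta}$ | $3(1+\lvert k\rvert)$ |
| Product type | $\lvert x_1\rvert^{-2\delta_1}\lvert x_2\rvert^{-2\delta_2}$ | $6$ |

Product-type memory is thus easier to detect than isotropic memory for the best possible test, as it was for V/S. Each of its two ridges must be imitated separately, and more Fourier frequencies lie near a line than near a point.

The weakness of V/S along the diagonal has no counterpart here: the threshold for $k=-1$ is twice the one for $k=0$. This factor reflects the graph distance used in Definition 1. No preliminary rotation of the sample is needed, since the windows $J$ already scan the lattice directions.

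These results are asymptotic. The constants in (3.1) are not tuned for moderate samples, and we do not provide a fast algorithm for computing $\hat p_n$.
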